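# A Short Proof and a Correction of the Error Bound for Sparse Tensor Response Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Sun and Li on sparse tensor response regression (STORE) bounds the error of each iterate of an alternating algorithm by a geometrically decaying term plus a statistical term. We give a short, self-contained proof of a bound of this form for every rank and tensor order. After the predictor is whitened, the two steps of the algorithm become the same update, and one deterministic estimate handles both. The errors need only have mean zero and bounded variance, and our constants do not depend on the tensor dimensions. The theorem cannot be proved exactly as printed, because it is false at rank two, even without noise. At rank one, the case for which the original proof is written, we recover the printed inequality. At higher rank, we correct it by letting the coherence of the components enter the contraction coefficient.

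# 1 Introduction

This article concerns regression in which the response is a tensor, such as a brain image, and the predictor is a short vector of covariates. Sun and Li (2017), henceforth SL, model the coefficient as a sum of $K$ sparse rank-one tensors and fit it by alternating updates. Their Theorem 1 asserts that, with high probability, an initial error $\epsilon$ leads after $t$ iterations to

$$D\big(\widehat{\Theta}^{(t)},\Theta^*\big)\le \kappa^t\epsilon+\frac1{1-\kappa}\max\Big\{C\,\eta(\bar{\mathcal E},s),\ \frac{\widetilde C}{\sqrt n}\Big\}. \tag{1}$$

Here $\eta(\bar{\mathcal E},s)$ is the sparse spectral norm of the average error tensor. The constant $\widetilde C$ is unspecified. In notation recalled below, the other two are printed as

$$C=\frac{4\sqrt5}{C_3w^*_{\min}},\qquad \kappa=\Big(\frac{4\sqrt5\,w^*_{\max}C_3\,\epsilon}{w^*_{\min}}+\frac{2C_2\,\eta(\bar{\mathcal E},s)}{C_3^2}\Big)\Big(\frac2{w^*_{\min}}+6\sqrt2\Big)\in(0,1). \tag{2}$$

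All our references to SL are to the arXiv version.

## 1.1 Our proposal

We prove (1) from three observations. First, in whitened coordinates the regression step is one more power update, so it needs no analysis of its own. Second, the difference of two rank-one tensors is annihilated by a pair of projections. This bounds the interference between components without expanding it mode by mode. Third, the direction that maximizes a partial sum of the errors is independent of the remaining errors. This compares the weighted noise seen by the algorithm with $\eta(\bar{\mathcal E},s)$, at a cost of $\widetilde C/\sqrt n$.

Our result differs from the printed statement, and the differences are as follows.

- For $K=1$, we prove (1) with $\kappa=0$ and dimension-free $C,\widetilde C$, with no upper bound on the noise level. If $\widetilde C$ may depend on the dimensions, as it does in SL's proof, we also obtain the constants (2). Example 2 shows that these constants cannot in general be combined with a dimension-free $\widetilde C$.
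- For $K\ge2$, **the printed theorem is false**: Example 1 gives wrong fixed points arbitrarily close to the truth. We prove (1) with $\kappa$ proportional to the sum of the initial error, the statistical error and the coherence. The requirement $\kappa<1$, with our constant, replaces SL's numerical thresholds.
- We assume centered errors of bounded variance. SL state no distributional condition, but they derive the term $\widetilde C/\sqrt n$ by a Gaussian comparison.

## 1.2 Related works and our contributions

The first line of related work is on tensor response regression. SL's proof passes through their Lemmas 8–11 and Theorems 2–3. It treats the two steps separately, imports its central contraction lemma from Sun et al. (2017), and invokes Slepian's inequality. It is written for $K=1$ and a third-order response. Its Section A3.6 also moves $\max_i|a_i|$ outside $\eta(\sum_i a_i\mathcal E_i,s)$, which is invalid, as $\mathcal E_2=-\mathcal E_1$ and $a_2=-a_1$ show. Zhou et al. (2020) analyze a related algorithm at general rank, allowing missing entries and assuming independent sub-Gaussian error entries.

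The second line is on tensor decomposition. Sun et al. (2017) extend the truncated power method of Yuan and Zhang (2013) to tensors. Their bound contains a bias due to coherence. Anandkumar et al. (2014) show, for dense incoherent tensors, that coordinate descent removes such a bias at a linear rate, and the same mechanism is at work here. Hu et al. (2025) give a direct local analysis of alternating least squares for dense noiseless tensors.

Our tools have classical sources. Whitening is standard in reduced-rank regression (Izenman, 1975). Lemma 2 is the usual hard thresholding estimate; compare Foucart (2011). Lemma 3 adapts a familiar fact about row and column spaces of low-rank matrices. Lemma 4 combines the independence argument of the symmetrization lemma (van der Vaart and Wellner, 1996, Lemma 2.3.7) with the convexity argument of Kahane's contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4).

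We contribute the short proof assembled from these tools, which uses no result from the papers above, and the two counterexamples.

## 1.3 Notations and structure

We write $[d]=\{1,\dots,d\}$, $\circ$ for the outer product, and $\times_j$ for contraction in mode $j$. The vector $\mathcal A\times_{-j}\mathbf u$ is obtained by contracting $\mathcal A$ with $\mathbf u_{j'}$ in each of its modes $j'\ne j$. The map $H_s$ keeps $s$ entries of largest modulus and sets the others to zero, and $\mathrm{Norm}(\mathbf v)=\mathbf v/\|\mathbf v\|$.

For unit vectors, $D(\mathbf u,\mathbf v)=(1-\langle\mathbf u,\mathbf v\rangle^2)^{1/2}$ is the distance from either vector to the line through the other. Hence, for every unit vector $\mathbf a$,

$$|\langle\mathbf a,\mathbf u\rangle|\le|\langle\mathbf a,\mathbf v\rangle|+D(\mathbf u,\mathbf v). \tag{3}$$

The norm $\eta(\mathcal A,s)$ is the maximum of $\langle\mathcal A,\mathcal V\rangle$ over outer products $\mathcal V$ of $s$-sparse unit vectors.

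Sections 2 and 3 describe the model and the algorithm. Section 4 states the bound, and Section 5 gives the counterexamples. The proof is in the appendix.

# 2 Model

The observations $(\mathbf x_i,\mathcal Y_i)\in\mathbb R^p\times\mathbb R^{d_1\times\dots\times d_m}$, $i\in[n]$, satisfy

$$\mathcal Y_i=\sum_{k\in[K]}\mathcal B_k^*\times_{m+1}\mathbf x_i+\mathcal E_i,\qquad \mathcal B_k^*=w_k^*\,\boldsymbol\beta^*_{k,1}\circ\dots\circ\boldsymbol\beta^*_{k,m+1}.$$

The factors are unit vectors, and the weights are positive, with extremes $w^*_{\min}$ and $w^*_{\max}$. For each $j\in[m]$, the factor $\boldsymbol\beta^*_{k,j}$ is $s_j$-sparse, where $s_j\le d_j$ is the cardinality given to the algorithm. This is how we read SL's condition $s\ge d_0$. Put

$$s=\max_{j\le m}s_j,\qquad s_{m+1}=p,\qquad \Sigma=\frac1n\sum_i\mathbf x_i\mathbf x_i^\top,\qquad \bar{\mathcal E}=\frac1n\sum_i\mathcal E_i.$$

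If $K\ge2$ we take $m\ge2$. This loses nothing, because SL assume a unique decomposition and a matrix of rank at least two never has one. The error of a parameter set $\Theta$ is

$$D(\Theta,\Theta^*)=\max\Big\{\max_k|w_k-w_k^*|,\ \max_{k,j}D(\boldsymbol\beta_{k,j},\boldsymbol\beta^*_{k,j})\Big\}.$$

# 3 Estimation

## 3.1 Algorithm

Let $\mathcal B_k=w_k\boldsymbol\beta_{k,1}\circ\dots\circ\boldsymbol\beta_{k,m+1}$ be the current components, and let $\mathcal T_{ik}=\mathcal Y_i-\sum_{l\ne k}\mathcal B_l\times_{m+1}\mathbf x_i$ be the current residuals. An iteration of SL's Algorithm 1 has two steps.

**Step 1.** For $k=1,\dots,K$, form $\alpha_{ik}=\boldsymbol\beta_{k,m+1}^\top\mathbf x_i$ and $\bar{\mathcal R}_k=n^{-1}\sum_i\alpha_{ik}\mathcal T_{ik}$. Run the truncated power updates

$$\boldsymbol\beta_{k,j}\leftarrow\mathrm{Norm}\,H_{s_j}\big(\bar{\mathcal R}_k\times_{-j}\boldsymbol\beta_k\big),\qquad j\in[m],$$

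and then set $w_k\leftarrow\langle\bar{\mathcal R}_k,\boldsymbol\beta_{k,1}\circ\dots\circ\boldsymbol\beta_{k,m}\rangle\big/\big(n^{-1}\sum_i\alpha_{ik}^2\big)$.

**Step 2.** For $k=1,\dots,K$, set

$$w_k\boldsymbol\beta_{k,m+1}\leftarrow\Sigma^{-1}\frac1n\sum_i\langle\mathcal T_{ik},\boldsymbol\beta_{k,1}\circ\dots\circ\boldsymbol\beta_{k,m}\rangle\,\mathbf x_i,\qquad w_k\ge0,\quad\|\boldsymbol\beta_{k,m+1}\|=1.$$

We fix some conventions that SL leave implicit. The power updates start from the current factors, as in SL's proof. Any positive number of sweeps is allowed, with the modes updated in turn or simultaneously. Step 2 is SL's least squares update with the length of the new vector moved into the weight, which leaves the fit unchanged. If a vector to be normalized is zero, the old factor is kept.

The initial factors are $s_j$-sparse unit vectors. Since $D$ cannot tell a component from its negative, we understand their signs to satisfy $\prod_j\langle\boldsymbol\beta_{k,j},\boldsymbol\beta^*_{k,j}\rangle\ge0$ for each $k$.

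## 3.2 Whitened form

Put $\mathbf z_i=\Sigma^{-1/2}\mathbf x_i$ and $\mathcal Z=n^{-1}\sum_i\mathcal E_i\circ\mathbf z_i$. Let $\mathcal X_k$ be $\mathcal B_k$ with its last factor multiplied by $\Sigma^{1/2}$. It is a multiple of $\mathcal U_k=\mathbf u_{k,1}\circ\dots\circ\mathbf u_{k,m+1}$, where

$$\mathbf u_{k,j}=\boldsymbol\beta_{k,j}\quad(j\le m),\qquad \mathbf u_{k,m+1}=\mathrm{Norm}(\Sigma^{1/2}\boldsymbol\beta_{k,m+1}).$$

Define the starred quantities in the same way, so that $\mathcal X_k^*=\lambda_k\mathcal U_k^*$ with $\lambda_k=w_k^*\|\Sigma^{1/2}\boldsymbol\beta^*_{k,m+1}\|$. Write $\Delta_k=\mathcal X_k-\mathcal X_k^*$.

**Lemma 1.** *Let $\mathcal N_k=\mathcal Z-\sum_{l\ne k}\Delta_l$ and $\mathcal R_k=\mathcal X_k^*+\mathcal N_k$, and consider the moves*

$$\text{(P)}\quad\mathbf u_{k,j}\leftarrow\mathrm{Norm}\,H_{s_j}(\mathcal R_k\times_{-j}\mathbf u_k),\qquad\qquad\text{(W)}\quad\mathcal X_k\leftarrow\langle\mathcal R_k,\mathcal U_k\rangle\,\mathcal U_k.$$

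*For each $k$, Step 1 applies* (P) *to the modes $j\le m$ and then* (W). *Step 2 applies* (P) *to mode $m+1$ and then* (W).

# 4 Theory

## 4.1 Assumptions

We condition on the predictors throughout this section.

**Assumption 1** (Design). *There are positive constants $C_2,C_3,c_0$ with $\|\mathbf x_i\|\le C_2$ and $|\boldsymbol\beta^{*\top}_{k,m+1}\mathbf x_i|\ge C_3$ for all $i,k$, and $\Sigma\succeq c_0\mathbf I$.*

This is part of SL's Assumption 1. They also require a unique decomposition, an upper bound on $\Sigma$, and the spectral norm bound $\|\sum_k\mathcal B^*_k\|\le C_1w^*_{\max}$.

**Assumption 2** (Initialization). *The initial error $\epsilon=D(\widehat\Theta^{(0)},\Theta^*)$ is at most $C_3/(2C_2)$.*

SL impose this bound and three others, which are positive continuous functions of $C_1,w^*_{\min},w^*_{\max}$.

**Assumption 3** (Errors). *The $\mathcal E_i$ are independent of each other and of the predictors. They have mean zero, and $\mathbb E\langle\mathcal E_i,\mathcal V\rangle^2\le\sigma^2\|\mathcal V\|_F^2$ for every $\mathcal V$.*

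The entries of one error tensor may be dependent and heavy-tailed. SL's Assumption 3 is instead the inequality $\eta(\bar{\mathcal E},s)\le C_3w^*_{\min}/8$. It does not force the coefficient $\kappa$ in (2) below one, so $\kappa<1$ must be read as a hypothesis in their theorem, as it is in ours.

The *coherence* $\zeta$ is the least number such that, for every pair $k\ne l$, we have $|\langle\mathbf u^*_{k,j},\mathbf u^*_{l,j}\rangle|\le\zeta$ in at least three modes $j\in[m+1]$. For $K=1$, set $\zeta=0$.

## 4.2 Main result

**Theorem 1.** *Under Assumptions 1–3, there is a constant $C$, depending only on $m,C_2,C_3,c_0,w^*_{\min},w^*_{\max}$, with the following property. For $\delta\in(0,1)$, put*

$$\tau=\max\Big\{\eta(\bar{\mathcal E},s),\ \frac{\sigma}{\sqrt{\delta n}}\Big\},\qquad\kappa=C(K-1)(\zeta+\epsilon+\tau).$$

*With probability at least $1-\delta$, if $\kappa<1$, then for all $t\ge1$,*

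$$D\big(\widehat\Theta^{(t)},\Theta^*\big)\le\kappa^t\epsilon+C\tau. \tag{4}$$

Inequality (4) implies (1) with $\widetilde C=C\sigma/\sqrt\delta$, which does not involve the sample size, the sparsity or the dimensions. The exceptional event does not depend on the initial value, so that value may be computed from the same data.

Incoherence is absent from SL's theorem but present in its proof. The lemma they import requires their Assumption 4, which bounds the coherence by a constant over the square root of the true sparsity, and they apply it with $\zeta=0$. When $\zeta=0$, our $\kappa$ is linear in the initial and statistical errors, as theirs is.

**Corollary 1.** *If $K=1$, then under Assumptions 1–3, with probability at least $1-2\delta$, inequality* (1) *holds for all $t\ge1$ with the printed constants* (2) *and with $\widetilde C$ a constant multiple of $\sigma(d_1\cdots d_m/\delta)^{1/2}$.*

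The constant $\widetilde C$ defined in SL's equation (A7) has this same order in the dimensions, since it contains the expected Frobenius norm of a standard Gaussian tensor.

## 4.3 Gaussian tensor and symmetric matrix errors

**Corollary 2.** *Suppose the errors have independent standard normal entries, or are the symmetric parts of such matrices. Then we may take $\sigma=1$, and for fixed $\delta$,*

$$\tau=O_p\Big(\sqrt{s^m\log(d_1\cdots d_m)/n}\Big).$$

These are the rates in SL's two corollaries. Zhou et al. (2020) improve the dependence on $s$ by a covering argument.

# 5 Counterexamples

Both examples satisfy SL's Assumptions 1–3 with probability tending to one. Neither is needed for the proof of Theorem 1.

## 5.1 A noiseless rank-two example

**Example 1.** Take $m=3$, $(d_1,d_2,d_3)=(4,3,3)$, $s_1=s_2=s_3=2$ and $\mathcal E_i=0$. Let $\mathbf x_i$ be uniform on $\{\pm1\}^2$. With $\mathbf v_1=\mathbf e_1$, $\mathbf v_2=(2\mathbf e_1+\mathbf e_2)/\sqrt5$ and $0<h<1/8$, put

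$$\mathcal B_1^*=(\mathbf e_1+h\mathbf e_3)\circ\mathbf v_1\circ\mathbf v_1\circ\mathbf e_1,\qquad\mathcal B_2^*=(\mathbf e_2+h\mathbf e_4)\circ\mathbf v_2\circ\mathbf v_2\circ\mathbf e_1.$$

*The algorithm has a fixed point whose error lies between $h/2$ and $3h$.*

*Proof.* The vector $\mathbf u=\Sigma^{1/2}\mathbf e_1$ has unit length. The unit tensors $\mathcal A_k=\mathbf v_k\circ\mathbf v_k\circ\mathbf u$ have inner product $4/5$. Exchanging the two small terms gives $\mathcal X_1^*+\mathcal X_2^*=\mathcal P_1+\mathcal P_2$, where

$$\mathcal P_1=\mathbf e_1\circ\mathcal A_1+h\,\mathbf e_4\circ\mathcal A_2,\qquad\mathcal P_2=\mathbf e_2\circ\mathcal A_2+h\,\mathbf e_3\circ\mathcal A_1.$$

Let $\mathcal X_k$ be a best rank-one approximation of $\mathcal P_k$ in Frobenius norm, with positive weight. Each of its factors lies in the span of the corresponding fibers of $\mathcal P_k$, since projecting onto that span would otherwise improve the fit. So its first three factors are 2-sparse and its last factor is $\pm\mathbf u$. The first factors of $\mathcal X_1$ and $\mathcal X_2$ are supported on $\{1,4\}$ and $\{2,3\}$, respectively. The error is therefore at least $h/\sqrt{1+h^2}\ge h/2$.

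Comparison with $(\mathbf e_1+\frac45h\mathbf e_4)\circ\mathcal A_1$ and $(\mathbf e_2+\frac45h\mathbf e_3)\circ\mathcal A_2$ gives $\|\mathcal P_k-\mathcal X_k\|_F\le3h/5$. Thus $\|\mathcal B_k-\mathcal B_k^*\|_F=\|\Delta_k\|_F\le(3/5+\sqrt2)h$. Since $w_k^*\ge1$, the error is at most $3h$ by (A1) in the appendix.

Now $\mathcal R_1=\mathcal P_1+(\mathcal P_2-\mathcal X_2)$. Let $\mathbf a\circ\mathcal A$ maximize $|\langle\mathcal R_1,\cdot\rangle|$ over outer products of unit vectors that obey the sparsity constraints. Let $\mathbf y\in\mathbb R^4$ be the contraction of $\mathcal R_1$ with $\mathcal A$. Then

$$y_1=\langle\mathcal A_1,\mathcal A\rangle,\qquad y_4=h\langle\mathcal A_2,\mathcal A\rangle,\qquad y_2^2+y_3^2\le(3h/5)^2.$$

The candidate $\mathbf e_1\circ\mathcal A_1$ shows that $\|\mathbf y\|\ge1$, so $y_1^2\ge1-2h^2$. By (3), $|y_4|\ge h(4/5-\sqrt2h)>3h/5$. Hence $y_1$ and $y_4$ are strictly the two largest entries in modulus. It follows that $\mathbf a$ is supported on $\{1,4\}$, where $\mathcal R_1$ and $\mathcal P_1$ agree.

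The best sparse rank-one approximations of $\mathcal R_1$ are thus exactly the best rank-one approximations of $\mathcal P_1$, and the same holds for $k=2$. Move (P) returns the optimal factor given the others, which here is unique up to sign. So it changes at most a sign, and (W) returns $\mathcal X_k$. ∎

The last paragraph also shows that solving the rank-one problem in Step 1 exactly would leave the error above $h/2$.

We check SL's hypotheses. Kruskal's (1977) theorem implies that a sum of two third-order rank-one tensors has a unique two-term decomposition if its two factors are linearly independent in each mode. Merging our last two modes gives uniqueness here. We may take $C_1=2$, $C_2=\sqrt2$ and $C_3=1$, and $\Sigma\to\mathbf I$ in probability. Start the algorithm at the fixed point. For small $h$, SL's initialization condition holds and (2) gives $\kappa\in(0,1)$.

The right side of (1) now tends to zero as $t,n\to\infty$, while the left side stays above $h/2$. No other fixed choice of $\kappa<1$, $C$ and $\widetilde C$ can repair this. Since $h$ is arbitrary, neither can a smaller initialization radius that depends only on the assumed constants and on bounds for the weights.

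## 5.2 A rank-one example for the printed constant

**Example 2.** *If $\widetilde C$ is dimension-free and depends on the errors only through $\sigma$, then* (1) *can fail with the constants* (2), *even for $K=1$.*

*Proof.* Take $m=1$, $d_1=n^3+1$, $s=2$, coefficient $\mathbf e_1$, and a scalar predictor, as in SL's simulations. Put $M=200$ and $h=1/(60M)$. Let $x_i$ be symmetric, with $|x_i|=M$ with probability $M^{-2}$ and $|x_i|=1$ otherwise. Let $\mathcal E_i=\pm nh\,\mathbf e_{J_i}$, with independent fair signs and $J_i$ uniform on $\{2,\dots,d_1\}$. We may take $C_2=M$ and $C_1=C_3=\sigma=1$. Start at the truth.

With probability tending to one, the $J_i$ are distinct, some $|x_i|$ equals $M$, and $1\le\Sigma\le3$. Then $\eta(\bar{\mathcal E},2)=\sqrt2h$, and (2) gives $\kappa<1/2$. For large $n$, the right side of (1) is at most $8\sqrt{10}\,h<26h$.

However, Step 1 always returns $\pm\mathrm{Norm}\,H_2(\mathbf e_1+(n\Sigma)^{-1}\sum_ix_i\mathcal E_i)$. The second retained entry has modulus between $Mh/3$ and $1/60$. The error is therefore at least $Mh/4=50h$. ∎

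# Appendix

Section A1 states three auxiliary lemmas. Section A2 proves Theorem 1, and Section A3 proves the lemmas and corollaries.

## A1 Auxiliary lemmas

Let $\mathcal U,\mathcal U^*$ be outer products of unit vectors $\mathbf u_j,\mathbf u_j^*$. Put $c=\langle\mathcal U,\mathcal U^*\rangle$ and $D_j=D(\mathbf u_j,\mathbf u_j^*)$. Pythagoras' theorem and the identity $c^2=\prod_j(1-D_j^2)$ give

$$\|a\,\mathcal U-b\,\mathcal U^*\|_F^2=(a-bc)^2+b^2(1-c^2),\qquad\max_jD_j^2\le1-c^2\le\sum_jD_j^2. \tag{A1}$$

**Lemma 2.** *If $\mathbf v$ is $s$-sparse and $\|\mathbf g_S\|\le\gamma$ for every index set with $|S|\le s$, then $\|H_s(\mathbf v+\mathbf g)-\mathbf v\|\le\sqrt5\,\gamma$.*

**Lemma 3.** *Let $\mathcal X,\mathcal X^*$ be multiples of $\mathcal U,\mathcal U^*$, and let $\mathcal V$ be an outer product of unit vectors $\mathbf v_j$. For any two distinct modes $a,b$,*

$$|\langle\mathcal X-\mathcal X^*,\mathcal V\rangle|\le\big(\langle\mathbf v_a,\mathbf u_a\rangle^2+\langle\mathbf v_b,\mathbf u^*_b\rangle^2\big)^{1/2}\,\|\mathcal X-\mathcal X^*\|_F.$$

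The last lemma is the only probabilistic step. Let $\xi$ be the maximum of $|\langle\mathcal Z,\mathcal V\rangle|$ over outer products of $m+1$ unit vectors whose first $m$ are $s$-sparse.

**Lemma 4.** *With probability at least $1-\delta$, we have $\xi\le4(C_2/\sqrt{c_0})^3\,\tau$.*

## A2 Proof of Theorem 1

### A2.1 Estimation error in one iteration

Write $D_{k,j}=D(\mathbf u_{k,j},\mathbf u^*_{k,j})$ and $\lambda=\min_k\lambda_k$. Assumption 1 gives $\lambda\ge C_3w^*_{\min}$. Call the current estimate *$r$-accurate* if, for all $k$ and $j$,

$$\text{(a)}\quad\lambda_kD_{k,j}\le r,\qquad\qquad\text{(b)}\quad\|\Delta_k\|_F\le\sqrt{m+2}\;r.$$

By (A1), it suffices that $\max_k\|\Delta_k\|_F\le r$. Set

$$L=\sqrt5\,(4/3)^{m/2},\qquad q(r)=(K-1)\sqrt{2(m+2)}\,(\zeta+2r/\lambda).$$

**Theorem 2.** *If $L\{\xi+q(r)r\}\le r'\le r\le\lambda/2$, then one iteration takes an $r$-accurate estimate to an $r'$-accurate one. When $K=1$, the input need only satisfy* (a).

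*Proof.* Put $\gamma=\xi+q(r)r$. Consider a move on component $k$, made when (a) holds for all factors and (b) holds for all components $l\ne k$.

Let $\mathcal V$ be $\mathcal U_k$ with its $j$th factor replaced by any $s_j$-sparse unit vector. For each $l\ne k$, there are two modes other than $j$ in which the true factors of $k$ and $l$ have inner product at most $\zeta$ in modulus. In each of these modes, (3) and (a) show that the factor of $\mathcal V$ has inner product at most $\zeta+2r/\lambda$ in modulus with both the true and the current factor of $l$. Lemma 3 and (b) give

$$|\langle\mathcal N_k,\mathcal V\rangle|\le\xi+\sum_{l\ne k}\sqrt2\,(\zeta+2r/\lambda)\|\Delta_l\|_F\le\gamma. \tag{A2}$$

Move (P) thresholds the vector

$$c\lambda_k\mathbf u^*_{k,j}+\mathcal N_k\times_{-j}\mathbf u_k,\qquad c=\prod_{j'\ne j}\langle\mathbf u_{k,j'},\mathbf u^*_{k,j'}\rangle.$$

Here $|c|\ge(3/4)^{m/2}$, because every $D_{k,j'}\le1/2$. By (A2) and Lemma 2, the thresholded vector is within $\sqrt5\gamma$ of $c\lambda_k\mathbf u^*_{k,j}$. It lies on the line through the new factor, so the new factor satisfies

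$$\lambda_kD_{k,j}\le\sqrt5\,\gamma/|c|\le L\gamma\le r'. \tag{A3}$$

After move (W), (A1) and (A2) give

$$\|\Delta_k\|_F^2=\langle\mathcal N_k,\mathcal U_k\rangle^2+\lambda_k^2\big(1-\langle\mathcal U_k,\mathcal U_k^*\rangle^2\big)\le\gamma^2+\sum_{j=1}^{m+1}(\lambda_kD_{k,j})^2. \tag{A4}$$

Since $\gamma\le r'\le r$, move (P) preserves (a), and move (W) restores (b) before the algorithm turns to another component. The conditions assumed above therefore hold at every move. By the time Step 2 applies (W) to component $k$, all $m+1$ of its factors have been updated and satisfy (A3). Then (A4) is at most $(m+2)r'^2$. ∎

### A2.2 Completion of the proof

We work on the event of Lemma 4. Whitening multiplies Frobenius norms by a factor between $\sqrt{c_0}$ and $C_2$. At the end of an iteration $w_k\ge0$, so both $|w_k-w_k^*|$ and $w_k^*D(\boldsymbol\beta_{k,j},\boldsymbol\beta^*_{k,j})$ are at most $\|\mathcal B_k-\mathcal B_k^*\|_F$. Consequently,

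$$\text{an $r$-accurate iterate has error at most }A_1r,\qquad A_1=\sqrt{(m+2)/c_0}\,\max\{1,1/w^*_{\min}\}. \tag{A5}$$

**The case $K=1$.** Initially, $D_{1,j}\le\epsilon\le1/2$ for $j\le m$, because $C_3\le C_2$. Applying $\Sigma^{1/2}$ enlarges the distance from a point to a line by a factor of at most $C_2$, so

$$\lambda D_{1,m+1}\le w_1^*C_2\epsilon\le w_1^*C_3/2\le\lambda/2.$$

If $L\xi\le\lambda/2$, Theorem 2 applies at every iteration with $r=\lambda/2$ and $r'=L\xi$. Otherwise, the identity in (A4) gives $\|\Delta_1\|_F\le\xi+\lambda\le3L\xi$ after every iteration. In both cases the error is at most $3A_1L\xi$, which is at most $C\tau$ for large enough $C$.

**The case $K\ge2$.** In the notation of (A1), $c\ge0$ implies $\|\mathcal U-\mathcal U^*\|_F^2=2(1-c)\le2\sum_jD_j^2$. Apply this to the initial and true factors before whitening. With the triangle inequality, it gives

$$\|\Delta_k\|_F\le A_2\epsilon,\qquad A_2=C_2\big(1+w^*_{\max}\sqrt{2(m+1)}\big).$$

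Define

$$r_0=A_2\epsilon+2L\xi,\qquad\theta=Lq(r_0),\qquad r_t=\theta^tA_2\epsilon+2L\xi.$$

Both $\theta$ and $r_0/\lambda$ are at most a constant times $(K-1)(\zeta+\epsilon+\tau)$. Choose $C$ so large that $\kappa\ge2\max\{A_1A_2\theta,\ r_0/\lambda\}$ and $C\tau\ge2A_1L\xi$. As $A_1A_2\ge1$, the hypothesis $\kappa<1$ gives $\theta\le1/2$ and $r_0\le\lambda/2$. Hence

$$L\{\xi+q(r_t)r_t\}\le L\xi+\theta r_t\le r_{t+1}\le r_t\le\lambda/2.$$

The initial estimate is $r_0$-accurate, so by Theorem 2 the $t$th iterate is $r_t$-accurate. For $t\ge1$, (A5) yields

$$D\big(\widehat\Theta^{(t)},\Theta^*\big)\le A_1A_2\theta^t\epsilon+2A_1L\xi\le\kappa^t\epsilon+C\tau.\qquad∎$$

## A3 Proofs of lemmas and corollaries

### A3.1 Proof of Lemma 1

Since $n^{-1}\sum_i\mathbf z_i\mathbf x_i^\top=\Sigma^{1/2}$, we have $n^{-1}\sum_i\mathcal T_{ik}\circ\mathbf z_i=\mathcal R_k$. Put $\nu=\|\Sigma^{1/2}\boldsymbol\beta_{k,m+1}\|$. Then $\alpha_{ik}=\nu\,\mathbf u_{k,m+1}^\top\mathbf z_i$, and

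$$\bar{\mathcal R}_k=\nu\,\mathcal R_k\times_{m+1}\mathbf u_{k,m+1},\qquad n^{-1}\sum_i\alpha_{ik}^2=\nu^2,\qquad\mathcal X_k=\nu w_k\,\mathcal U_k.$$

Substituting these into Step 1 gives (P) and (W). Multiplying Step 2 by $\Sigma^{1/2}$ gives $w_k\Sigma^{1/2}\boldsymbol\beta_{k,m+1}\leftarrow\mathcal R_k\times_{-(m+1)}\mathbf u_k$. The direction of this vector is the output of (P), and its length is the coefficient in (W). ∎

### A3.2 Proof of Lemma 2

Let $\mathbf y=\mathbf v+\mathbf g$, let $S$ be the retained indices, and let $T$ be a set of $s$ indices containing the support of $\mathbf v$. Since $|T\setminus S|=|S\setminus T|$, we have $\|\mathbf y_{T\setminus S}\|\le\|\mathbf y_{S\setminus T}\|=\|\mathbf g_{S\setminus T}\|\le\gamma$. Hence $\|\mathbf v_{T\setminus S}\|\le2\gamma$, and

$$\|H_s(\mathbf y)-\mathbf v\|^2=\|\mathbf g_S\|^2+\|\mathbf v_{T\setminus S}\|^2\le5\gamma^2.\qquad∎$$

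### A3.3 Proof of Lemma 3

Obtain $\mathcal V'$ from $\mathcal V$ by projecting $\mathbf v_a$ onto $\mathbf u_a^\perp$ and $\mathbf v_b$ onto $(\mathbf u_b^*)^\perp$. Then $\mathcal V'$ is orthogonal to both $\mathcal X$ and $\mathcal X^*$, so $\langle\mathcal X-\mathcal X^*,\mathcal V\rangle=\langle\mathcal X-\mathcal X^*,\mathcal V-\mathcal V'\rangle$. As $\mathcal V'$ is an orthogonal projection of $\mathcal V$,

$$\|\mathcal V-\mathcal V'\|_F^2=1-\big(1-\langle\mathbf v_a,\mathbf u_a\rangle^2\big)\big(1-\langle\mathbf v_b,\mathbf u_b^*\rangle^2\big)\le\langle\mathbf v_a,\mathbf u_a\rangle^2+\langle\mathbf v_b,\mathbf u_b^*\rangle^2.$$

The Cauchy–Schwarz inequality finishes the proof. ∎

### A3.4 Proof of Lemma 4

For $\mathbf a\in[0,1]^n$, put

$$\mathcal S_{\mathbf a}=\frac1n\sum_ia_i\mathcal E_i,\qquad F(\mathbf a)=\max\{\eta(\mathcal S_{\mathbf a},s)-\eta(\bar{\mathcal E},s),\,0\}.$$

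First let $\mathbf a\in\{0,1\}^n$. Choose a tensor $\mathcal V$ attaining $\eta(\mathcal S_{\mathbf a},s)$, as a measurable function of $\mathcal S_{\mathbf a}$. Since $\eta(\bar{\mathcal E},s)\ge\langle\bar{\mathcal E},\mathcal V\rangle$,

$$F(\mathbf a)\le\Big|\frac1n\sum_{i:\,a_i=0}\langle\mathcal E_i,\mathcal V\rangle\Big|.$$

The errors in this sum are independent of $\mathcal V$, so $\mathbb EF(\mathbf a)^2\le\sigma^2/n$. The function $\mathbf a\mapsto\mathbb EF(\mathbf a)^2$ is convex, so the bound extends from the vertices to the whole cube.

Let $\rho=C_2/\sqrt{c_0}$. Then $\|\mathbf z_i\|\le\rho$ and $p=n^{-1}\sum_i\|\mathbf z_i\|^2\le\rho^2$. Splitting into positive and negative parts, each of the $p$ slices $n^{-1}\sum_iz_{i\ell}\mathcal E_i$ of $\mathcal Z$ has the form $\rho(\mathcal S_{\mathbf a}-\mathcal S_{\mathbf a'})$. The triangle inequality gives

$$\xi\le2p\rho\,\{\eta(\bar{\mathcal E},s)+W\},$$

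where $W$ is an average of $2p$ values of $F$. Thus $\mathbb EW^2\le\sigma^2/n$. By Markov's inequality, $W\le\sigma/\sqrt{\delta n}$ with probability at least $1-\delta$, and then $\xi\le4\rho^3\tau$. ∎

### A3.5 Proofs of Corollaries 1 and 2

We have $\mathbb E\,\eta(\bar{\mathcal E},s)^2\le\mathbb E\|\bar{\mathcal E}\|_F^2\le\sigma^2d_1\cdots d_m/n$. So $\tau\le\sigma\{d_1\cdots d_m/(\delta n)\}^{1/2}$ with probability at least $1-\delta$. For $K=1$, (4) then bounds the error by $\widetilde C/\sqrt n$, which is at most the right side of (1). This proves Corollary 1.

An outer product of $m$ unit $s$-sparse vectors has entrywise $\ell_1$ norm at most $s^{m/2}$. Hence $\eta(\bar{\mathcal E},s)$ is at most $s^{m/2}$ times the largest entry of $\bar{\mathcal E}$ in modulus. In both cases of Corollary 2, each entry is centered Gaussian with variance at most $1/n$, and a union bound gives the rate. Taking symmetric parts is an orthogonal projection, so $\sigma=1$ is valid in both cases. ∎
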